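# The Minimum Size of a Bayesian Coreset

Claude

*Autonomous unpublished manuscript*

## Abstract

A Bayesian coreset replaces $N$ observations with a few weighted ones, and the cost of inference is proportional to the number kept. But how many must be kept has remained unknown. For a $d$-dimensional parameter, existing theory gives a conditional lower bound of $d$, and upper bounds that grow with $N$ outside exponential families. This work determines exactly the smallest size at which the Kullback–Leibler divergence to the full posterior stays bounded. The result covers i.i.d. data on a compact sample space, smooth concave log-likelihoods, and almost every parameter value. The minimum size is given by a rank condition that does not involve $N$. It equals $d+1$ for logistic regression but only $\lceil (d+1)/3\rceil$ for location models, and it is never below the latter value. For Gaussian data we also find the optimal error rate, and show that the critical size is asymptotically $d/(3-2a)$ when $d$ grows like $N^a$. The paper ends with a greedy construction that uses about $0.394\,d$ points in location models and runs in time linear in $N$.

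## 1. Introduction

Posterior sampling algorithms evaluate the log-likelihood many times, and each evaluation requires a pass over the data. Bayesian coresets (Huggins et al., 2016) remove this bottleneck by substituting a small weighted subset for the full dataset. Many constructions are now available (Campbell & Broderick, 2018; Campbell & Beronov, 2019; Chen et al., 2022; Naik et al., 2022). But each of them takes the coreset size as an input. How to choose that size, and how it scales with the dimension, are among the open questions of the area (Winter et al., 2023).

Campbell (2024) proposed a precise standard: the Kullback–Leibler (KL) divergence between the coreset posterior and the full posterior should stay bounded as $N\to\infty$. He proved that polylogarithmically many points suffice under an alignment condition, and that $d$ points are necessary under an inverse moment condition. Since $d+1$ points give an exact coreset in any exponential family, it is natural to expect the true answer to be about $d$.

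In this work, we determine the answer for smooth log-concave models and show that it can be three times smaller. A coreset must locate each coordinate of the posterior mode to precision $N^{-1/2}$. Choosing one observation out of $N$ can fix two coordinates to that precision, and its weight can fix a third. One degree of freedom, the total weight, does not move the mode and is spent on the posterior variance. This count suggests that $M$ points suffice when $3M-1\ge d$.

Our main result (Theorem 3.2) replaces the count with a necessary and sufficient condition, which we evaluate for location models, exponential families, and logistic regression (Proposition 3.3). We also give matching error bounds for Gaussian data in growing dimension (Theorem 2.1), and a fast algorithm that uses fewer than $d$ points (Theorem 4.1).

## 2. Bayesian Coresets

### 2.1. Background

Let $X_1,\dots,X_N$ be i.i.d. observations with distribution $P$. Let $\ell(x,\theta)$ be a log-likelihood and $\pi_0$ a prior density on an open convex set $\Theta\subseteq\mathbb R^d$. For weights $w\in\mathbb R^N_+$, define

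$$
\mathcal L_w(\theta)=\sum_{n=1}^N w_n\,\ell(X_n,\theta),\qquad \pi_w(\theta)\propto e^{\mathcal L_w(\theta)}\pi_0(\theta).
$$

The full posterior is $\pi=\pi_{\mathbf 1}$. Write $\mathcal W_M$ for the set of weight vectors with at most $M$ nonzero entries for which $\pi_w$ can be normalized, and set

$$
\overline{\mathrm{KL}}(w)=\max\{\mathrm{KL}(\pi_w\|\pi),\ \mathrm{KL}(\pi\|\pi_w)\}.
$$

We seek the least $M$ for which $\inf_{w\in\mathcal W_M}\overline{\mathrm{KL}}(w)=O_p(1)$.

Earlier upper bounds reweight a random subsample. Logarithmically many points suffice for Gaussian location models, exponential families, and strongly log-concave models (Chen et al., 2022; Naik et al., 2022). The polylogarithmic bound of Campbell (2024) also allows multimodal and unidentifiable models, which we do not treat. Earlier lower bounds take a union bound over subsets of the data (Manousakas et al., 2020; Campbell, 2024). To our knowledge, none has been matched by a construction with fewer than $d$ points.

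Related questions have been studied for point estimation. Hanneke et al. (2025) select weighted subsets of worst-case datasets, using the theorems of Carathéodory and Steinitz. Liu & Zhu (2016) count the synthetic examples needed to teach a given parameter. Ma et al. (2018) use the second moment method to find unusually accurate unweighted subsets of a one-dimensional Gaussian sample, and Barak-Pelleg & Berend (2026) extend that theory. Turner et al. (2021) exploit the information carried by the choice of subset in density estimation. Our problem involves the choice of subset and of real-valued weights together, and it constrains posterior uncertainty as well as location.

### 2.2. Why $d$ Points Are Not Necessary

Consider $X_n\sim\mathcal N(\theta_0,I_d)$, with the Gaussian location likelihood and a flat prior. As in Campbell & Broderick (2018), we separate the scale of the weights from their direction and optimize the scale exactly. Write $w=\alpha Nu$, where $u$ is a probability vector, and let $r=|\sum_n u_nX_n-\bar X|$. Then

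$$
\begin{aligned}
2\,\mathrm{KL}(\pi_w\|\pi)&=d(\alpha^{-1}-1+\log\alpha)+Nr^2,\\
2\,\mathrm{KL}(\pi\|\pi_w)&=d(\alpha-1-\log\alpha)+\alpha Nr^2 .
\end{aligned}
$$

The minimizers are $\alpha=1$ and $\alpha=d/(d+Nr^2)$, respectively. Let $\Delta$ be the least value of $r$ over probability vectors with at most $M$ nonzero entries. We obtain

$$
\min_{\mathcal W_M}\mathrm{KL}(\pi_w\|\pi)=\frac{N\Delta^2}{2},\qquad
\min_{\mathcal W_M}\mathrm{KL}(\pi\|\pi_w)=\frac d2\log\Big(1+\frac{N\Delta^2}{d}\Big).\tag{1}
$$

**Theorem 2.1.** *For every $\epsilon\in(0,1)$ and $\lambda\ge1$ there is a constant $C$ with the following property. If $d/\lambda\le M\le d$ and $N\ge Cd$, then with probability at least $1-\epsilon$,*

$$
C^{-d}\le \Delta^{\,d+1-M}\,(N/M)^M\le C^{d}.
$$

The proof is in Appendix A. For fixed $M\le d$, the theorem and (1) give

$$
\min_{\mathcal W_M}\mathrm{KL}(\pi_w\|\pi)=\Theta_p\Big(N^{\frac{d+1-3M}{d+1-M}}\Big).
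$$

Thus both optimal divergences are bounded exactly when $3M\ge d+1$, and both vanish when $3M>d+1$.

The theorem also applies in high dimension. Suppose that $d\to\infty$ with $d=N^{a+o(1)}$, $a\in[0,1)$, and $M/d\to\mu\in(0,1)$. Then

$$
\frac{\log (N\Delta^2)}{\log N}\ \xrightarrow{p}\ 1-\frac{2(1-a)\mu}{1-\mu}.
$$

Both optimal divergences therefore tend to zero if $\mu>1/(3-2a)$, and to infinity if $\mu<1/(3-2a)$.

These results do not contradict the lower bound of $d$ in Campbell (2024, Section 4.2). That bound assumes that $\mathbf 1^T(G^TG)^{-1}\mathbf 1$ has a finite moment of some order greater than $M$, where the columns of $G$ are $M$ independent scores. For Gaussian scores, this variable is distributed as $M/\chi^2_{d+1-M}$. The required moment exists only when $3M<d+1$.

## 3. The Minimum Coreset Size

In this section we characterize the minimum size for general models of fixed dimension. Section 3.1 eliminates the scale of the weights, leaving a geometric problem. Section 3.2 shows that this problem has a solution when a rank condition holds, and Section 3.3 shows that it has none otherwise.

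Write $g=\nabla_\theta\ell$ and $A=-\nabla^2_\theta\ell$. We make four assumptions, which allow the model to be misspecified.

- **(A1)** The sample space $\mathcal X$ is a finite disjoint union of compact boxes, possibly of different dimensions. A box of dimension zero is an atom of unit volume. The density of $P$ with respect to volume lies between two positive constants.
- **(A2)** For each box $B$, the function $\ell$ is $C^\infty$ on a neighborhood of $B\times\Theta$. For some constant $L$, we have $0\preceq A\preceq LI$ and $A\ne0$ throughout $\mathcal X\times\Theta$.
- **(A3)** The prior density is bounded, continuous, and positive on $\Theta$.
- **(A4)** There is a $\theta_0\in\Theta$ with $\mathbb E\,g(X,\theta_0)=0$, $\operatorname{Cov}g(X,\theta_0)\succ0$, and $\mathbb E\,A(X,\theta_0)\succ0$.

A *configuration* of size $M$ is a pair $z=(x,u)$, where $x\in\mathcal X^M$ and $u\in\mathbb R^M$ is a probability vector. It is *interior* if each $u_i$ is positive and each $x_i$ lies in the interior of its box, with atoms counted as interior. Define

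$$
F(z,\theta)=\sum_i u_i\,g(x_i,\theta),\qquad H(z,\theta)=\sum_i u_i\,A(x_i,\theta).
$$

We say that $z$ *teaches* $\theta$ if $F(z,\theta)=0$ and $H(z,\theta)\succ0$. In that case, for $T\subseteq[M]$, let

$$
c_T(z)=d-\dim\Big(\operatorname{span}\{g(x_i,\theta):i\in[M]\}+\sum_{i\notin T}\operatorname{range}\big(u_iD_xg(x_i,\theta)\big)\Big).
$$

Because $F(z,\theta)=0$, the span in this formula is the range of the derivative of $F$ in $u$ along the simplex. So $c_T$ counts the directions in which $F$ cannot be moved, to first order, once the points indexed by $T$ are frozen.

**Definition 3.1.** An interior configuration that teaches $\theta$ is *steerable* if

$$
c_T(z)\le 2|T|\qquad\text{for every }T\subseteq[M].
$$

Let $m(\theta)$ be the least size of a steerable configuration that teaches $\theta$.

Intuitively, the frozen points must satisfy $c_T$ constraints by chance, each to precision $N^{-1/2}$, and the data offer about $N^{|T|}$ choices for them.

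**Theorem 3.2.** *There is a Lebesgue-null set $\Theta_*\subset\Theta$, depending only on $\mathcal X$ and $\ell$, such that the following hold under (A1)–(A4).*

1. *If $M\ge m(\theta_0)$, then $\inf_{w\in\mathcal W_M}\overline{\mathrm{KL}}(w)=O_p(1)$.*
2. *If $M<m(\theta_0)$ and $\theta_0\notin\Theta_*$, then the total variation distance satisfies $\inf_{w\in\mathcal W_M}\mathrm{TV}(\pi_w,\pi)\xrightarrow{p}1$. In particular, the optimal KL divergence in each direction tends to infinity in probability.*

The exceptional set plays the same role as in the coding lower bound of Rissanen (1986), and it cannot be removed. For example, take a Gaussian location likelihood and data that are uniform on $\{-1,0,1\}$. Then $m(0)=2$, but the single point $0$ suffices.

The next result, proved in Appendix A, evaluates $m$.

**Proposition 3.3.** *Assume (A1)–(A4).*

*(a) In every model, $\lceil(d+1)/3\rceil\le m(\theta_0)\le 3d$.*

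*(b) Suppose that some interior point $x^\circ$ has $g(x^\circ,\theta_0)=0$, $A(x^\circ,\theta_0)\succ0$, and $\operatorname{rank}D_xg(x^\circ,\theta_0)=d$. Then $m(\theta_0)=\lceil(d+1)/3\rceil$.*

*(c) Let $\ell(x,\theta)=\theta^Tt(x)-\Lambda(\theta)$ be a minimal exponential family on a single box, with $t$ real-analytic. Let $\kappa(\theta)$ be the least number of points $x_i$ for which $\nabla\Lambda(\theta)$ lies in the convex hull of the $t(x_i)$. Then for almost every $\theta$,*

$$
m(\theta)=\max\{\kappa(\theta),\ \lceil(d+1)/3\rceil\}.
$$

*(d) Consider logistic regression with covariates in a box that spans $\mathbb R^d$ and excludes the origin. Then $m(\theta_0)=d+1$.*

Part (b) covers location models $\ell(x,\theta)=-\varphi(x-\theta)$ with $\nabla^2\varphi\succ0$ and $\nabla\varphi(0)=0$, whenever $\theta_0$ is interior to a $d$-dimensional box of $\mathcal X$.

In the proofs below, $c$ and $C$ denote positive constants that do not depend on $N$ and may change from line to line.

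### 3.1. Eliminating the Scale

Call a weight vector $w$ *$K$-regular* if $w=Nu$ for a probability vector $u$, and the configuration $z=((X_n)_{n=1}^N,u)$ satisfies

$$
|F(z,\theta_0)|\le KN^{-1/2},\qquad H(z,\theta_0)\succeq I/K.
$$

By (A4), the central limit theorem, and the law of large numbers,

$$
\lim_{K\to\infty}\liminf_{N\to\infty}\ \mathbb P(\mathbf 1\text{ is }K\text{-regular})=1.\tag{2}
$$

The following deterministic lemma shows that regularity is the only property that matters.

**Lemma 3.4.** *(a) For each $K$ there is a $C$ such that, for large $N$, any two $K$-regular vectors satisfy $\mathrm{KL}(\pi_w\|\pi_{w'})\le C$.*

*(b) For each $K_0$ and $\eta>0$ there is a $K$ such that the following holds for large $N$. If $\mathbf 1$ is $K_0$-regular and $\mathrm{TV}(\pi_w,\pi)\le1-\eta$, then a positive multiple of $w$ is $K$-regular.*

*Proof.* Use the variable $h=\sqrt N(\theta-\theta_0)$, and set

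$$
f_w(h)=\mathcal L_w(\theta_0+h/\sqrt N)-\mathcal L_w(\theta_0),\qquad p_N(h)=\pi_0(\theta_0+h/\sqrt N).
$$

Under $\pi_w$, the variable $h$ has density $e^{f_w}p_N/Z_w$, where $Z_w$ is the normalizing constant. If $w=\alpha Nu$, then

$$
\nabla f_w(0)=\alpha\sqrt N\,F(z,\theta_0),\qquad -\nabla^2f_w(h)=\alpha H(z,\theta_0+h/\sqrt N).
$$

Near $\theta_0$, the matrix $H$ is Lipschitz in $\theta$, uniformly over configurations of all sizes.

(a) Let $w$ be $K$-regular and put $R=4K(K+1)$. For large $N$, we have $f_w(h)\le K|h|-|h|^2/(4K)$ when $|h|\le R$. The right side equals $-R$ when $|h|=R$, so concavity gives $f_w(h)\le-|h|$ for $|h|\ge R$. Hence, on the whole domain,

$$
-K|h|-L|h|^2/2\ \le\ f_w(h)\ \le\ C-|h|.\tag{3}
$$

It follows that $c\le Z_w\le C$ and that the density of $h$ is at most $Ce^{-|h|}$. Both terms of $\mathrm{KL}(\pi_w\|\pi_{w'})=\mathbb E_{\pi_w}(f_w-f_{w'})+\log(Z_{w'}/Z_w)$ are therefore bounded.

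(b) Write $w=\alpha Nu$ with $\alpha\ge0$, and let $\psi=e^{f_w}/Z_w$. This function is log-concave. For any fixed ball $B$ and large $N$, continuity of the prior gives

$$
\int_B\psi\le 2/\pi_0(\theta_0).\tag{4}
$$

The density of $h$ under $\pi$ is at most $Ce^{-|h|}$, and the minimum of the two posterior densities has integral at least $\eta$. So there is a constant $R$ with $\int_{|h|\le R}\min\{C,\|\pi_0\|_\infty\psi\}\ge\eta/2$. For a small enough constant $a>0$, the convex set $\{|h|\le R:\psi(h)\ge a\}$ consequently has volume bounded below. It contains a closed ball $B(h_0,\rho)$ of constant radius.

Log-concavity gives $\psi\ge\sqrt{a\psi(h_0)}$ on $B(h_0,\rho/2)$, so (4) implies $\psi(h_0)\le C$. Next, if $\psi(h)\ge a/e$, then $\psi\ge a/e$ on the convex hull of $h$ and $B(h_0,\rho)$. This hull has volume at least $c|h-h_0|$. By (4), there is thus a constant $R_1$ such that $\psi<a/e$ on the sphere $|h-h_0|=R_1$.

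For a unit vector $v$ and bounded $s$, Taylor's theorem gives

$$
2f_w(h_0)-f_w(h_0+sv)-f_w(h_0-sv)=\alpha s^2\big(v^TH(z,\theta_0)v+O(N^{-1/2})\big).
$$

For $s=\rho$, the left side is at most $C$. By (A2) and compactness, $\operatorname{tr}H(z,\theta_0)\ge c$, so taking $v$ to be a top eigenvector gives $\alpha\le C$. For $s=R_1$, the left side is at least $2$ for every $v$. Hence $\alpha>0$ and $H(z,\theta_0)\succeq cI$.

Finally, $f_w$ attains its maximum over $B(h_0,R_1)$ at an interior point $\hat h$. There $F(z,\theta_0+\hat h/\sqrt N)=0$, and so $|F(z,\theta_0)|\le L(R+R_1)N^{-1/2}$. ∎

From now on, $\mathcal E_{N,M}(K)$ denotes the event that some vector with at most $M$ nonzero entries is $K$-regular.

### 3.2. Sufficiency of the Rank Condition

**Lemma 3.5.** *If a steerable configuration of size $M$ teaches $\theta_0$, then*

$$
\lim_{K\to\infty}\liminf_{N\to\infty}\mathbb P(\mathcal E_{N,M}(K))=1.
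$$

*Proof.* Let $(x^0,u^0)$ be the configuration. Let $G$ be the span of its scores at $\theta_0$, let $\Pi$ be the orthogonal projection onto $G^\perp$, and put $k=\dim G^\perp$.

The derivative of $F$ in $u$ maps onto $G$. The implicit function theorem therefore gives smooth positive probability weights $u(x)$ near $x^0$, with $u(x^0)=u^0$, such that

$$
\Phi(x):=F\big((x,u(x)),\theta_0\big)\in G^\perp .
$$

We have $\Phi(x^0)=0$ and $D_{x_i}\Phi(x^0)=u^0_i\,\Pi D_xg(x^0_i,\theta_0)$. So the derivative of $\Phi$ at $x^0$ in the points outside $T$ has rank $k-c_T$.

Fix a small product $U$ of boxes around $x^0$, and let $\mathcal G=\{x\in U:|\Phi(x)|\le\delta\}$. Since $c_\varnothing=0$, the map $\Phi$ is a submersion at $x^0$. For small $\delta$, (A1) then gives

$$
p:=P^M(\mathcal G)\ge c\,\delta^k.
$$

For each $T$, choose $k-c_T$ scalar coordinates of the points outside $T$ on which $D\Phi(x^0)$ is injective. If $U$ is small enough, then $|\Phi(x)-\Phi(x')|\ge c|x-x'|$ whenever $x,x'\in U$ differ only in these coordinates. Each corresponding slice of $\mathcal G$ has diameter at most $C\delta$. Thus, for every value of $x_T$,

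$$
P^{M-|T|}\{x_{T^c}:(x_T,x_{T^c})\in\mathcal G\}\le C\delta^{k-c_T}.
$$

Form $M$ disjoint groups of $n=\lfloor N/M\rfloor$ observations. Let $Y$ count the tuples in $\mathcal G$ whose $i$th entry comes from group $i$, so that $\mathbb EY=n^Mp$. Disjoint tuples are independent, and at most $n^{2M-|T|}$ ordered pairs of tuples share exactly the positions in $T$. For small $\delta$, Chebyshev's inequality and steerability give

$$
\mathbb P(Y=0)\le C\sum_{T\ne\varnothing}n^{-|T|}\delta^{-c_T}\le C\sum_{T\neq\varnothing}(n\delta^2)^{-|T|}.
$$

Take $\delta=KN^{-1/2}$, so that $n\delta^2\to K^2/M$. If $U$ is small and $K$ is large, then $H\succeq I/K$ throughout $U$. Any tuple $x\in\mathcal G$, with weights $Nu(x)$, is then $K$-regular. ∎

### 3.3. Necessity of the Rank Condition

We use Sard's theorem and the following quantitative version (Yomdin, 1983; see also Yomdin & Comte, 2004, Chapter 9).

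> Let $\Psi$ be a $C^\infty$ map from an open subset of a Euclidean space to another Euclidean space. Let $Q$ be a compact set on which $\operatorname{rank}D\Psi\le r$. For each $\varepsilon>0$, the image $\Psi(Q)$ can be covered by $O(\delta^{-r-\varepsilon})$ balls of radius $\delta$ as $\delta\to0$.

**Lemma 3.6.** *There is a null set $\Theta_*$, depending only on $\mathcal X$ and $\ell$, such that $\mathbb P(\mathcal E_{N,M}(K))\to0$ for every $K$ whenever $\theta_0\notin\Theta_*$ and $M<m(\theta_0)$.*

*Proof.* By padding with zero weights, it suffices to consider configurations made of $M$ observations with distinct indices. Fix $M$ and one of the finitely many assignments of the $M$ points to boxes. The corresponding configurations form a polytope $\mathcal Z$. We construct a null set for each such polytope and let $\Theta_*$ be their countable union.

By concavity, a configuration $z$ teaches at most one parameter, which we denote by $\hat\theta(z)$. By the implicit function theorem, the set $\mathcal T\subseteq\mathcal Z$ of teaching configurations is relatively open. Moreover, $\hat\theta$ extends smoothly near each point of $\mathcal T$, with $D\hat\theta=H^{-1}D_zF$. Cover $\mathcal T$ by countably many relatively open sets $O_j$, each having compact closure inside $\mathcal T$ and inside the domain of one such extension.

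*Step 1: violating the rank condition confines some points to a thin set.* Let $q$ be the number of scalar coordinates of $x_T$. The map $\Psi(z)=(x_T,\hat\theta(z))$ has rank $q+d-c_T(z)$. Let $S_{j,T}\subset\mathbb R^{q+d}$ be the image under $\Psi$ of the compact set

$$
\{z\in\overline{O_j}:c_T(z)\ge2|T|+1\}.
$$

By Yomdin's theorem with $\varepsilon=1/4$, the $\delta$-neighborhood of $S_{j,T}$ has volume $O(\delta^{2|T|+3/4})$.

Let $v_{j,T}(\theta,\delta)$ be the $q$-dimensional volume of the slice of this neighborhood at $\theta$. By Fubini's theorem, the function

$$
\theta\mapsto\sum_{i\ge1}2^{i(2|T|+1/2)}\,v_{j,T}(\theta,2^{-i})
$$

has finite integral. Since $v_{j,T}$ is monotone in $\delta$, almost every $\theta$ satisfies

$$
v_{j,T}(\theta,\delta)=O(\delta^{2|T|+1/2})\qquad\text{for each }j\text{ and }T.\tag{5}
$$

By Sard's theorem, almost every $\theta$ is also a regular value of $\hat\theta$ restricted to each relatively open face of $\mathcal Z$, including its interior. Suppose that $\theta_0$ has both properties.

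*Step 2: approximate solutions are close to exact ones.* Let $z^*$ teach $\theta_0$, and let $V$ be the direction space of the open face containing $z^*$. By regularity, $D_zF(z^*,\theta_0)$ maps $V$ onto $\mathbb R^d$. In particular, $c_\varnothing(z^*)=0$. The implicit function theorem gives, for every $z\in\mathcal Z$ near $z^*$, a point $z'\in z+V$ with

$$
F(z',\theta_0)=0,\qquad |z'-z|\le C\,|F(z,\theta_0)|.\tag{6}
$$

Moving along $V$ does not change the values of the linear constraints active at $z^*$, and the other constraints remain slack. So $z'$ belongs to $\mathcal Z$, teaches $\theta_0$, and is interior if $z$ is. It follows that $z^*$ is a limit of interior configurations that teach $\theta_0$.

*Step 3: the data miss the thin sets.* Now use $M<m(\theta_0)$. If some $z^*$ teaching $\theta_0$ had $c_T(z^*)\le2|T|$ for all $T$, then so would all nearby teaching configurations, because rank is lower semicontinuous. Step 2 would then produce a steerable configuration of size $M$. Hence every configuration teaching $\theta_0$ has $c_T\ge2|T|+1$ for some $T$. This $T$ is nonempty because $c_\varnothing=0$.

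The set $\{z\in\mathcal Z:F(z,\theta_0)=0,\ H(z,\theta_0)\succeq I/K\}$ is compact. Cover it by finitely many neighborhoods on which (6) holds, each so small that its corrected points $z'$ lie in a single $O_j$. By compactness, for large $N$ these neighborhoods contain every $z$ with $|F(z,\theta_0)|\le KN^{-1/2}$ and $H(z,\theta_0)\succeq I/K$.

For any such $z$, the point $(x_T,\theta_0)$ is within $CN^{-1/2}$ of $S_{j,T}$ for one of finitely many pairs $(j,T)$ with $T\ne\varnothing$. By (A1), (5), and a union bound over the observations indexed by $T$, the probability that the data supply such a $z$ is at most

$$
C\sum_{j,T}N^{|T|}\,(N^{-1/2})^{2|T|+1/2}=O(N^{-1/4}).\qquad∎
$$

*Proof of Theorem 3.2.* Part 1 follows from (2), Lemma 3.4(a), and Lemma 3.5 applied at size $m(\theta_0)$. For part 2, fix $\eta>0$ and $K_0$. By Lemma 3.4(b), there is a $K$ such that for large $N$,

$$
\mathbb P\big(\exists\,w\in\mathcal W_M:\mathrm{TV}(\pi_w,\pi)\le1-\eta\big)\le\mathbb P(\mathbf 1\text{ is not }K_0\text{-regular})+\mathbb P(\mathcal E_{N,M}(K)).
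$$

Let $N\to\infty$ and then $K_0\to\infty$, using Lemma 3.6 and (2). The statement about KL follows from the Bretagnolle–Huber inequality $\mathrm{KL}\ge-\log(1-\mathrm{TV}^2)$. ∎

## 4. A Greedy Construction

A direct search for the coreset of Lemma 3.5 examines on the order of $N^M$ tuples. In this section we show that a slightly larger coreset can be found in time linear in $N$. The algorithm selects points by normalized alignment with the residual, as in Campbell & Broderick (2018). It orthogonalizes against all previous selections, as in orthogonal least squares (Chen et al., 1989).

**Algorithm 1.** The inputs are the data, the size $M$, and the maximum likelihood estimate $\hat\theta_N$.

1. Set $y_n=(\log N)\,g(X_n,\hat\theta_N)$, and discard every $n$ with $|y_n|>1$.
2. Select the index that minimizes $|y_n|$.
3. For $t=1,\dots,M-1$:
   - Let $p_t$ be the point nearest the origin in the affine hull of the selected vectors. Exit the loop if $p_t=0$.
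   - Let $b_n$ be the component of $y_n-p_t$ orthogonal to that affine hull.
   - Among indices with $|b_n|\ge1/4$, select one that maximizes $\langle -p_t,b_n\rangle/|b_n|$.
4. Return $w=Nu$, where $u$ holds the barycentric coordinates of the point nearest the origin in the final affine hull.

Each iteration updates the $b_n$ by one Gram–Schmidt step. Given the scores, the total cost is $O(NMd)$.

**Theorem 4.1.** *Assume (A1)–(A4) and the condition of Proposition 3.3(b). Suppose also that $d\ge3$ and $A(x,\theta_0)\succ0$ for all $x$. Set*

$$
M=\big\lceil(1-e^{-1/2})(d+1)\big\rceil.
$$

*Then Algorithm 1 returns nonnegative weights with probability tending to one, and $\overline{\mathrm{KL}}(w)=O_p(1)$. If the model is also an exponential family, then $\overline{\mathrm{KL}}(w)\xrightarrow{p}0$.*

The proof, in Appendix A, shows that iteration $t$ multiplies the norm of the residual by at most $N^{-1/(d-t)}$, up to logarithms. Later corrections are then too small to make any earlier weight negative.

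## 5. Conclusion

This paper determined the minimum size of a Bayesian coreset with bounded KL divergence, for smooth log-concave models on compact sample spaces and almost every parameter. The size is independent of $N$, is given by a rank condition, and can be as small as $\lceil(d+1)/3\rceil$. For Gaussian data we also found the optimal error rate and the threshold in growing dimension. We have not characterized the minimum size for nonconcave models, or for vanishing divergence in general models. Whether a linear-time algorithm can improve on the constant $1-e^{-1/2}\approx0.393$ and reach $1/3$ also remains open.

## A. Technical Results and Proofs

### A.1. Proof of Theorem 2.1

Let $\mathbf X$ be the $d\times N$ standard Gaussian matrix with columns $X_n-\theta_0$. Put $\nu=d+1-M$, and assume $N\ge4M$. Since $\int e^{-\pi|x|^2}dx=1$ in every dimension, a $j$-dimensional ball of radius $sr$ has volume at most $s^je^{\pi r^2}$. We prove the theorem with failure probability $3\epsilon$, which suffices.

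**Lower bound.** This is the union bound used by Manousakas et al. (2020) and Campbell (2024). Fix a set $S$ of $M$ indices. The vectors $u-\mathbf 1/N$, with $u$ supported on $S$ and summing to one, form an affine space $v_0+V$. Here $v_0=\mathbf 1_S/M-\mathbf 1/N$ is orthogonal to $V$, and $\dim V=M-1$.

Thus $\mathbf Xv_0$ is independent of $\mathbf XV$, and the squared distance from the origin to $\mathbf X(v_0+V)$ has law $(1/M-1/N)\chi^2_\nu$. Since $1/M-1/N\ge1/(2M)$, the volume bound gives

$$
\mathbb P(\Delta\le t)\le\binom NM e^{2\pi M}t^\nu\le e^{(2\pi+1)d}(N/M)^Mt^\nu .
$$

This is at most $\epsilon$ when $t^\nu(N/M)^M=C^{-d}$ and $C$ is large.

**Upper bound.** We plant a good coreset and show that doing so barely changes the law of $\mathbf X$. Draw $n_1,\dots,n_M$ from $[N]$ without replacement, and draw independent coefficients $b_i$ uniformly from $[1,2]$. With $e_n$ the standard basis vectors, set

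$$
y=\sum_ib_ie_{n_i},\qquad J=I-\mathbf 1\mathbf 1^T/N,\qquad v=Jy/|Jy|.
$$

By Cauchy–Schwarz, any $\xi$ with at most $2M$ nonzero entries satisfies

$$
|J\xi|^2\ge(1-2M/N)|\xi|^2\ge|\xi|^2/2.\tag{7}
$$

Hence $M/2\le|Jy|^2\le4M$. Taking $u=y/\sum_ib_i$ shows that $\Delta\le2|\mathbf Xv|/\sqrt M$ for every possible $v$.

Fix $\delta\in(0,1]$ and let $\beta=1-\delta^2$. Let $\mathbb Q$ be the law of $\mathbf X$ when we first draw $v$ and then draw the rows independently from $\mathcal N(0,I-\beta vv^T)$. In this experiment $\mathbb E|\mathbf Xv|^2=\delta^2d$, so Markov's inequality gives

$$
\mathbb Q\big(\Delta\le2\delta\sqrt{\lambda/\epsilon}\big)\ge1-\epsilon.\tag{8}
$$

Define $\delta$ by $\delta^\nu(N/M)^M=C_1^d$, with $C_1>1$ chosen below. If this gives $\delta\ge1$, then (8) with $\delta=1$ already proves the upper bound. Otherwise it suffices to show that $\chi^2(\mathbb Q\|\mathbb P)\le2\epsilon^2$, since then $\mathrm{TV}(\mathbb Q,\mathbb P)\le\epsilon$.

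Let $(y',v')$ be an independent copy of $(y,v)$, and let $\rho=\langle v,v'\rangle$. The standard Gaussian integral for spiked covariance models (e.g., Perry et al., 2018) gives

$$
\chi^2(\mathbb Q\|\mathbb P)=\mathbb E[\phi-1],\qquad\phi=(1-\beta^2\rho^2)^{-d/2}.
$$

Put $t_0=\epsilon^2/(32\lambda)$, and take the constant in the theorem large enough that $8M/N\le t_0$.

*Small overlaps.* Condition on $v'$ and on the $b_i$. The terms of $\langle y,v'\rangle=\sum_ib_iv'_{n_i}$ have mean zero, variance at most $4/N$, and absolute value at most $4\sqrt{2/M}$. They are negatively associated, because the sampling is without replacement and $b_i>0$ (Joag-Dev & Proschan, 1983). The moment generating function of their sum is thus at most the product of the individual ones, so Bernstein's inequality applies. For $t\le t_0$,

$$
\mathbb P(|\rho|\ge t)\le2\exp\Big(-\frac{Mt^2/4}{4M/N+4t/3}\Big)\le2\exp\Big(-\frac{Mt^2}{8t_0}\Big)\le2e^{-4dt^2/\epsilon^2}.
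$$

Since $\phi\le e^{d\rho^2}$ when $|\rho|\le t_0$,

$$
\mathbb E\big[(\phi-1)1\{|\rho|\le t_0\}\big]\le\int_0^\infty4d\,t\,e^{-(4/\epsilon^2-1)d\,t^2}\,\mathrm dt\le\epsilon^2.
$$

*Large overlaps.* Let $k$ be the number of indices shared by $y$ and $y'$. Then $\langle Jy,Jy'\rangle\in[-4M^2/N,\,4k]$, so $|\rho|\le\max\{8M/N,8k/M\}$. Thus $|\rho|>t_0$ forces $k>t_0M/8$. Each value of $k$ has probability at most $2^M(M/N)^k$.

Condition on both index sets and on $y'$, with $k\ge1$. Define

$$
W=\operatorname{dist}(y,\mathbb Ry')/\sqrt M,\qquad\sigma=\max\{\delta,\sqrt{1-k/M}\}.
$$

By (7), $1-\rho^2=\min_{a}|J(y-ay')|^2/|Jy|^2\ge W^2/8$. The unshared entries of $y$ give $W^2\ge1-k/M$. As $1-\beta^2\rho^2\ge\max\{\delta^2,1-\rho^2\}$, we obtain

$$
\phi\le8^{d/2}\max\{\sigma,W\}^{-d}.
$$

The $k$ shared entries of $y$ are uniform on a unit cube. The event $W\le s$ confines them to a cylinder of length $\sqrt k$ and radius $s\sqrt M$, so it has probability at most $\sqrt k\,e^{\pi M}s^{k-1}$. Therefore

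$$
\mathbb E\max\{\sigma,W\}^{-d}=\int_\sigma^\infty d\,s^{-d-1}\,\mathbb P(W\le s)\,\mathrm ds\le d\sqrt k\,e^{\pi M}\sigma^{-(d+1-k)}.
$$

Write $j=M-k$, so that $d+1-k=j+\nu$. Interpreting factors with exponent zero as one, we have

$$
\sigma^{-j}\le(M/j)^{j/2}\le e^M,\qquad\sigma\ge\delta^{k/M}(j/M)^{j/(2M)}\ge\delta^{k/M}/e.
$$

So $\mathbb E[\phi\mid k]\le C_0^d\,\delta^{-\nu k/M}$ for an absolute constant $C_0$. Summing over $k$ gives

$$
\mathbb E\big[\phi\,1\{|\rho|>t_0\}\big]\le(2C_0)^d\sum_{t_0M/8<k\le M}\big(\delta^\nu(N/M)^M\big)^{-k/M}\le d\,(2C_0)^d\,C_1^{-dt_0/8}.
$$

This is at most $\epsilon^2$ for all $d$, provided that $C_1$ is large enough in terms of $\epsilon$ and $\lambda$. ∎

### A.2. Proof of Proposition 3.3

**(a)** The scores of a teaching configuration are linearly dependent, so $c_{[M]}\ge d+1-M$. Steerability then requires $3M\ge d+1$.

For the upper bound, (A4) places the origin in the interior of the convex hull of the scores of interior points. By Steinitz's theorem, at most $2d$ of these scores positively span $\mathbb R^d$. Since $\mathbb EA\succ0$, there are also at most $d$ interior points whose matrices $A$ have a positive definite sum. Give the latter points unit weights, cancel their total score with strictly positive weights on the former points, and normalize. This configuration teaches $\theta_0$ and has $c_T=0$ for all $T$.

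**(b)** Let $M=\lceil(d+1)/3\rceil$. The score map is a submersion near $x^\circ$. We can therefore choose $M$ nearby points whose scores are the vertices of an $(M-1)$-dimensional simplex with barycenter zero. With equal weights, these points teach $\theta_0$. Each point has $D_xg$ of rank $d$, so $c_T=0$ for $T\ne[M]$. Finally, $c_{[M]}=d+1-M\le2M$.

**(c)** A configuration teaches $\theta$ exactly when $\sum_iu_it(x_i)=\nabla\Lambda(\theta)$. Together with the lower bound in (a), this shows that $m(\theta)$ is at least the stated maximum.

For the converse, Carathéodory's theorem gives $\kappa\le d+1$. So fix $M$ with $(d+1)/3\le M\le d+1$. It suffices to find a steerable configuration of size $M$ for almost every $\theta$ with $\kappa(\theta)\le M$. At an interior teaching configuration,

$$
d-c_T=\dim\Big(\operatorname{span}\{t(x_i)-t(x_j):i,j\in[M]\}+\sum_{i\notin T}\operatorname{range}Dt(x_i)\Big).
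$$

The right side is the rank of an analytic matrix function of $x$. These ranks therefore take their maximum values, simultaneously for all $T$, outside a null set of configurations.

By symmetry, the resulting generic value of $c_T$ depends only on $k=|T|$. Call it $\gamma(k)$. The displayed dimension is a submodular function of $T$, so $\gamma$ is convex. By minimality of the family, generic $t(x_1),\dots,t(x_M)$ are affinely independent, and hence $\gamma(M)=d+1-M\le2M$.

For almost every $\theta$ with $\kappa(\theta)\le M$, Step 2 of Lemma 3.6 provides interior teaching configurations with $c_\varnothing=0$. In particular, $\gamma(0)=0$. Near these configurations $\hat\theta$ is a submersion. Fubini's theorem in countably many submersion charts shows that, for almost every such $\theta$, at least one of them is generic. That configuration is steerable, because convexity gives $\gamma(k)\le k\gamma(M)/M\le2k$.

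**(d)** For a covariate $s$ and label $y\in\{-1,1\}$, the score is a positive multiple of $ys$, and $A$ is a positive multiple of $ss^T$. The covariates of a teaching configuration must span $\mathbb R^d$ and be linearly dependent, so $M\ge d+1$.

Conversely, take $d$ linearly independent interior covariates with label $1$, and their average with label $-1$. Suitable positive weights make the scores sum to zero. The scores span $\mathbb R^d$, so $c_T=0$ for all $T$. ∎

### A.3. Proof of Theorem 4.1

By (2) and (3), the maximum likelihood estimate exists with probability tending to one and satisfies $\hat\theta_N-\theta_0=O_p(N^{-1/2})$.

The score map is a submersion at $x^\circ$. So the law of $g(X,\theta_0)$ dominates a positive multiple of Lebesgue measure near the origin. For large $N$, a subset of the unit ball with volume $v$ therefore contains $(\log N)g(X,\theta_0)$ with probability at least $cv/(\log N)^d$.

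Rectangular boxes of arbitrary orientation have finite VC dimension. By the ε-net theorem (Haussler & Welzl, 1987), with probability tending to one the sample meets every such box of probability at least $C(\log N)/N$.

Set $\tau=(\log N)^{d+2}/N$. Replacing $\theta_0$ by $\hat\theta_N$ moves the rescaled scores by $O_p(N^{-1/2}\log N)=o_p(\tau^{1/2})$, uniformly in $n$. Applying the preceding statement to concentric boxes of half the size shows that, with probability tending to one:

> (∗) Every box in the unit ball with volume at least $(4d)^{-d}\tau$ and all sides at least $\tau^{1/2}$ contains some $y_n$.

Assume (∗) from now on.

*The residual.* A cube of side $\tau^{1/d}$ at the origin shows that $|p_1|\le C\tau^{1/d}$.

Consider iteration $t$, with $p_t\ne0$. Since $d\ge3$, we have $M\le d-1$, so $d-t\ge2$. The direction space $V_t$ of the current affine hull has dimension $t-1$ and is orthogonal to $p_t$. Form a box with the following sides:

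- $[1/4,1/2]$ in the direction $-p_t/|p_t|$;
- $[0,1/(4d)]$ in each direction of an orthonormal basis of $V_t$;
- $[0,\tau^{1/(d-t)}]$ in each of the remaining $d-t$ directions.

By (∗), this box contains some $y_n$. Its vector $b_n$ has norm at least $1/4$ and makes an angle of at most $C\tau^{1/(d-t)}$ with $-p_t$. The angle $\omega_t$ of the selected vector $b$ is no larger. Since $1/4\le|b|\le2$, for large $N$ we have

$$
p_{t+1}=p_t+\gamma_tb,\qquad\gamma_t=\frac{|p_t|\cos\omega_t}{|b|}\in\Big[\frac{|p_t|}4,\ 4|p_t|\Big],
$$

$$
|p_{t+1}|=|p_t|\sin\omega_t\le C\tau^{1/(d-t)}|p_t|.
$$

The final residual is therefore at most $C\tau^s$, where

$$
s=\sum_{t=0}^{M-1}\frac1{d-t}>\log\frac{d+1}{d+1-M}\ge\frac12.
$$

Thus it is $o(N^{-1/2})$. If the loop exits early, it is zero.

*The weights.* The selected vectors lie in the unit ball, and each is at distance at least $1/4$ from the affine hull of its predecessors. The projection of any retained $y_n$ onto the current affine hull thus has barycentric coordinates bounded in terms of $d$.

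Iteration $t$ consequently gives the new point weight $\gamma_t$ and changes each earlier weight by $O(|p_t|)$. Since $|p_{t+1}|=o(|p_t|)$, the point added in iteration $t$ ends with weight $\gamma_t(1+o(1))>0$. The first point ends with weight $1+o(1)$.

*The divergence.* The output configuration $z$ satisfies $|F(z,\hat\theta_N)|=o(N^{-1/2})$, and hence $|F(z,\theta_0)|=O_p(N^{-1/2})$. Also $H(z,\theta_0)\succeq cI$, because $A(\cdot,\theta_0)$ is positive definite on the compact set $\mathcal X$. Lemma 3.4(a) and (2) give $\overline{\mathrm{KL}}(w)=O_p(1)$.

In an exponential family, $f_w-f_{\mathbf 1}$ is linear in $h$, with slope $\sqrt N\,F(z,\hat\theta_N)=o(1)$. By (3), both posterior means of $h$ are $O_p(1)$. Therefore

$$
\mathrm{KL}(\pi_w\|\pi)+\mathrm{KL}(\pi\|\pi_w)=\mathbb E_{\pi_w}(f_w-f_{\mathbf 1})-\mathbb E_{\pi}(f_w-f_{\mathbf 1})\xrightarrow{p}0.\qquad∎
$$
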